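# Identifying Dynamic Communities Within a Factor Logarithmic in the Visit-to-Absence Cost Ratio

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the social cost model of dynamic communities, an individual pays $\alpha$ for a switch of community, $\beta_1$ for an absence, and $\beta_2$ for a visit. The known "constant" approximation ratio for this model grows linearly with $\alpha/\beta_1$ and $\alpha/\beta_2$. We give a randomized algorithm with expected ratio $O(\log(2+\min\{\alpha,\beta_2\}/\beta_1))$ and polynomial expected running time, with the costs part of the input. In particular, the ratio is $O(\log(2+\beta_2/\beta_1))$ for every switching cost, population size and number of time steps. The latter bound also holds when each snapshot is an arbitrary graph on all individuals instead of a collection of groups. There it matches, up to a constant factor, the best known bound for a single snapshot. For groups, a sublogarithmic dependence on the cost ratio would give a sublogarithmic approximation for Multicut. For graphs with $\beta_1=\beta_2$ and a given initial coloring, we also give a deterministic online algorithm whose competitive ratio is an absolute constant.

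**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]: Nonnumerical Algorithms and Problems

**General Terms:** Algorithms, Theory.

**Keywords:** Community Identification, Dynamic Networks, Correlation Clustering, Switching Costs.

## 1. INTRODUCTION

A record of who met whom gives only indirect evidence of the communities in a population. Members miss meetings, outsiders drop in, and occasionally someone really changes sides. The purpose of observing a network over time is to tell the passing events from the lasting ones.

Tantipathananandh, Berger-Wolf and Kempe [23] turned this task into an optimization problem by charging for switches, absences and visits. Tantipathananandh and Berger-Wolf [21] studied the sum of these three costs when each snapshot consists of disjoint groups. They obtained the approximation ratio $\max\{2,2\alpha/\beta_1,4\alpha/\beta_2\}$. Their algorithm explains every deviation by a switch, so its guarantee is weakest when affiliations are stable and observations are noisy. They later extended the model to arbitrary graphs and proposed a semidefinite relaxation with heuristic rounding [22]. The same penalty on changes of label appears in the multislice methods of Mucha *et al.* [19]. Related problems have been studied in parameterized complexity [9].

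Both models are instances of weighted correlation clustering [4]. For $n$ individuals and $T$ time steps, this gives the ratio $O(\log(nT))$ [7, 14], and decompositions of graphs of bounded pathwidth [1] can reduce it to $O(\log n)$. For a single graph with $\beta_2\ge\beta_1$, Jafarov *et al.* [16] obtained the ratio $3+2\ln(\beta_2/\beta_1)$, which does not depend on $n$. We know of no published bound for either dynamic model that is independent of both the input size and the switching cost.

In this paper, we show that the static bound survives the introduction of time, up to a constant factor. Our main result, Theorem 11, is a randomized $O(\log(2+\min\{\kappa,n\}))$-approximation, where

$$\kappa=\frac{\min\{\alpha,\beta_2\}}{\beta_1}\ \text{ for groups},\qquad \kappa=\frac{\beta_2}{\beta_1}\ \text{ for graphs}.$$

For groups, individuals may be unobserved at arbitrary times. The theorem removes the dependence on $\alpha/\beta_2$ from the bound of [21] and makes the dependence on $\alpha/\beta_1$ at most logarithmic. A ratio of $o(\log\kappa)$ for groups would improve the logarithmic approximation of Multicut (Proposition 12).

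For graphs with $\beta_1=\beta_2$, we also obtain a constant ratio online (Theorem 4). As a consequence, a constant-factor correlation clustering of a changing graph can be maintained with at most a constant times the switches of any sequence of optimal clusterings from the same start (Corollary 13). Earlier work bounds the absolute number of such changes under vertex arrivals [11], or compares movement with the offline optimum for covering and center-based problems [5, 10].

## 2. PRELIMINARIES

### 2.1 Notations and Definitions

Let $\mathcal I$ be a set of $n$ individuals, followed at times $1,\dots,T$. A snapshot has one of two forms.

- In the *group model*, it is a collection $H_t$ of disjoint nonempty subsets of $\mathcal I$. The groups need not cover $\mathcal I$.
- In the *graph model*, it is a simple graph $G_t$ with vertex set $\mathcal I$.

To treat both at once, we define a set $V_t$ of *vertices* and a set $O_t\subseteq V_t$ of *hosts*. Each host $o$ has a set $S_t(o)\subseteq\mathcal I$ of *guests*. For groups, $V_t=\mathcal I\cup H_t$, $O_t=H_t$ and $S_t(g)=g$. For graphs, $V_t=O_t=\mathcal I$, and $S_t(u)$ consists of $u$ and its neighbors.

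A *coloring* $\chi$ consists of maps $\chi_t:V_t\to\mathbb N$. It is *valid* if distinct groups at the same time have distinct colors. In the graph model, every coloring is valid. The *community* of $p\in V_t$ is

$$C_t(p)=\{v\in\mathcal I:\chi_t(v)=\chi_t(p)\}.$$

We write $\mathrm{sw}(\chi)$ for the number of pairs $(u,t)$ with $u\in\mathcal I$ and $\chi_t(u)\ne\chi_{t-1}(u)$. We also write $y_+=\max\{y,0\}$ and $\mathrm{har}(k)=\sum_{i=1}^k1/i$.

### 2.2 Problem Formulation

Given rational costs $\alpha,\beta_1,\beta_2\ge0$, we seek a valid coloring that minimizes

$$c(\chi)=\alpha\,\mathrm{sw}(\chi)+\sigma\sum_t\sum_{o\in O_t}\Big(\beta_1|C_t(o)\setminus S_t(o)|+\beta_2|S_t(o)\setminus C_t(o)|\Big).$$

For groups, $\sigma=1$, and this is the Minimum Community Interpretation problem of [21]. For graphs, $\sigma=1/2$. Thus a nonadjacent pair inside a community costs $\beta_1$, and an edge between communities costs $\beta_2$. Both kinds of pairs are called *disagreements*. We set $\kappa=\infty$ when $\beta_1=0$.

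In the *online* version, an initial coloring $\chi_0$ is given, and switches from $\chi_0$ to $\chi_1$ are also charged. The algorithm must fix $\chi_t$ after seeing snapshot $t$ and before seeing the next one.

## 3. APPROXIMATION ALGORITHMS

We begin with the special case of graphs with $\beta_1=\beta_2$, which has a combinatorial online solution. Section 3.3 solves the general problem and can be read independently of Section 3.2. All constants hidden by $O(\cdot)$ are absolute.

### 3.1 Community Drift

The Jaccard distance $J(A,B)=|A\triangle B|/|A\cup B|$ is a metric on nonempty finite sets [18]. Both algorithms use it to measure change without reference to color names.

**LEMMA 1.** *Every coloring satisfies $\sum_{t}\sum_{u\in\mathcal I}J(C_{t-1}(u),C_t(u))\le3\,\mathrm{sw}(\chi)$.*

PROOF. Fix $t$. An individual who switches contributes at most 1. If the set of individuals of some color changes from $C$ to $C'$, those who keep that color contribute $|C\cap C'|\,J(C,C')\le|C\triangle C'|$ together. Each switch belongs to two of these symmetric differences. □

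### 3.2 Approximation via Neighborhood Tracking

Consider the online graph model with $\alpha>0$, scaled so that $\beta_1=\beta_2=1$. Each individual $u$ first computes its own estimate $A_t(u)\ni u$ of its community. The estimates may contradict one another, and a second procedure reconciles them.

The first procedure works in phases, as file migration algorithms do [3]. As in [10], it runs in continuous time and reports its best position within each step. We suppress the argument $u$.

**Algorithm 1** Track

1. Let $A_0=C_0$. Put $S(\tau)=S_t$ for $\tau\in(t-1,t]$ and $t\ge1$, and $S(\tau)=C_0$ for $\tau\le0$.
2. Cut time into consecutive blocks $B_k$ of the form $(a,b]$ with $\int_{B_k}|S(\tau)|\,d\tau=\alpha$, one of them ending at 0.
3. Let $Z_k$ be the set of individuals that lie in $S(\tau)$ for more than half of $B_k$.
4. During $B_{k+1}$, hold $Z_k$. If the integral of $|Z_k\triangle S(\tau)|$ within this block reaches $\alpha$, hold $\{u\}$ for the rest of the block.
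5. Output as $A_t$ a set held during $(t-1,t]$ that minimizes $|A_t\triangle S_t|$.

Once a whole block has passed inside step $t$, the held set is $S_t$ until the step ends. Further whole blocks can be skipped, so the running time is polynomial even for tiny $\alpha$.

The second procedure looks for sets whose members nearly agree on them. This idea comes from [4, 11], and Jaccard distances between neighborhoods were used in [13]. For the current estimates and a nonempty $Z\subseteq\mathcal I$, define

$$\varphi_Z(v)=\big(1-4J(A_t(v),Z)\big)_+,\qquad \mathrm{def}(Z)=\sum_{v\in\mathcal I}|\varphi_Z(v)-\mathbf 1_Z(v)|.$$

A *prototype* is a fixed set $Z$ with a color of its own. An individual either is *attached* to one prototype and has its color, or has a permanent private color. Initially the prototypes are the communities of $\chi_0$, with their colors and their members attached. Let $\varepsilon=1/48$.

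**Algorithm 2** PrototypeCommunities (PC), at time $t$

1. Compute $A_t(u)$ for every $u$ by Track.
2. Retire each prototype $Z$ with $\mathrm{def}(Z)>2\varepsilon|Z|$, and detach its individuals.
3. While some $Z=A_t(u)$ has $\mathrm{def}(Z)\le\varepsilon|Z|$ and $J(Z,Z')>1/2$ for all current prototypes $Z'$, make $Z$ a prototype with a new color.
4. Detach each $v$ from its prototype $Z$ if $\varphi_Z(v)<1/3$.
5. Attach each unattached $v$ to a prototype $Z$ if $\varphi_Z(v)\ge2/3$.

#### 3.2.1 Performance Analysis

We bound the cost of PC from above in terms of the estimates, and then bound the optimum from below in the same terms. Let $X_t(u)$ be the community of $u$ under PC, and let $D=\sum_{t,u}J(A_{t-1}(u),A_t(u))$.

**PROPOSITION 2.** *Algorithm PC makes $O(D)$ switches. Moreover, for every $t$ and every partition of $\mathcal I$, with $C(u)$ denoting the part containing $u$,*

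$$\sum_u|X_t(u)\triangle C(u)|=O\Big(\sum_u|A_t(u)\triangle C(u)|\Big).$$

PROOF. Current prototypes are more than $1/2$ apart, so $\varphi_Z(v)>0$ for at most one of them. After each step, therefore, every $v$ with $\varphi_Z(v)\ge2/3$ is attached to $Z$. Also, at most $|Z|+3\,\mathrm{def}(Z)\le2|Z|$ individuals are attached to $Z$.

Each attachment follows a detachment, so it suffices to count detachments. Before a detachment in line 4, the individual's estimate has moved by at least $1/12$ since it became attached. Hence there are at most $12D$ of these.

Before $Z$ retires, $\mathrm{def}(Z)$ has grown by at least $\varepsilon|Z|$. A move of one estimate by $\delta$ changes $\mathrm{def}(Z)$ for at most two prototypes, each by at most $4\delta$. The sizes of the retired prototypes thus sum to at most $8D/\varepsilon$, and line 2 causes at most $16D/\varepsilon$ detachments.

For the second claim, drop the index $t$ and put $e(v)=|A(v)\triangle C(v)|$. We count the ordered pairs on which the two partitions differ.

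*Case 1: pairs joined only by PC.* If $u,v$ are attached to $Z$, then $A(u)$ and $A(v)$ each contain at least $5/6$ of $Z$. Since $C(u)$ and $C(v)$ are disjoint,

$$e(u)+e(v)\ge|A(u)\cap A(v)|\ge2|Z|/3.$$

At most $2|Z|$ individuals are attached to $Z$. Summing over pairs and prototypes, there are at most $6\sum_ve(v)$ such pairs.

*Case 2: pairs in a part $C$ that PC separates.* Put

$$e(C)=\sum_{v\in C}e(v)+\sum_{v\notin C}|A(v)\cap C|.$$

Since $\sum_Ce(C)\le2\sum_ve(v)$, it suffices to show that $C$ contains $O(e(C))$ such pairs. Let $\zeta=\varepsilon/12$. The claim is immediate if $e(C)\ge\zeta|C|^2$, so assume otherwise.

Choose $u\in C$ with $e(u)\le\zeta|C|$, and let $Z=A(u)$. Then $J(Z,C)\le\zeta$, and

$$\sum_{v\in C}(1-\varphi_Z(v))\le4\sum_{v\in C}\Big(\frac{e(v)}{|C|}+\zeta\Big)\le8\zeta|C|.$$

Any $v\notin C$ with $\varphi_Z(v)>0$ has $J(A(v),C)\le1/2$, and hence $|A(v)\cap C|\ge|C|/2$. There are at most $2\zeta|C|$ such individuals. Adding $|Z\triangle C|$ gives $\mathrm{def}(Z)\le11\zeta|C|\le\varepsilon|Z|$.

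By line 3, some prototype $Z'$ has $J(Z,Z')\le1/2$. Then

$$\sum_{v\in Z\cap Z'}\big(2-\varphi_Z(v)-\varphi_{Z'}(v)\big)\le\varepsilon|Z|+2\varepsilon|Z'|\le6\varepsilon|Z\cap Z'|.$$

Some term is at most $6\varepsilon<1$, and the triangle inequality through that $A(v)$ gives $J(Z,Z')\le3\varepsilon/2$. Hence $J(C,Z')\le2\varepsilon=1/24$.

If $v\in C$ is not attached to $Z'$, then $J(A(v),Z')>1/12$, so $e(v)\ge|C|/24$. Every separated pair in $C$ contains such a $v$. There are therefore at most $48e(C)$ such pairs. □

**LEMMA 3.** *Fix $u$. Every sequence of sets $C_0=A_0,C_1,\dots,C_T$ containing $u$ satisfies*

$$\sum_t\big(|C_t\triangle S_t|+\alpha J(C_{t-1},C_t)\big)\ \ge\ \frac1{200}\sum_t\big(|A_t\triangle S_t|+\alpha J(A_{t-1},A_t)\big).$$

PROOF. Define $C(\tau)$ in the same way as $S(\tau)$, and set both equal to $C_T$ for $\tau>T$. The cost of a trajectory of sets is the integral of the size of its symmetric difference with $S(\tau)$, plus $\alpha$ times its total Jaccard movement. The left side is the cost of $C(\cdot)$. By line 5 of Track and the triangle inequality, the sum on the right is at most the cost of the held sets.

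Let $\delta\alpha$ be the cost of $C(\cdot)$ within $B_k\cup B_{k+1}$. We show that Track pays at most $100\delta\alpha$ in $B_{k+1}$, including its final move to $Z_{k+1}$. Summing over $k$ then proves the lemma.

In any block, Track pays at most $2\alpha$ for the integral and $2\alpha$ for movement. We may therefore assume $\delta<1/25$. Let $C$ be one value of $C(\cdot)$ in the two blocks. Throughout them $J(C,C(\tau))\le\delta$, so $|C\triangle C(\tau)|\le2\delta|C(\tau)|$. For either block $B$ we have $\int_B|C(\tau)|\,d\tau\le2\alpha$, and thus

$$\int_B|C\triangle S(\tau)|\,d\tau\le5\delta\alpha.$$

Writing $|B|$ for the length of $B$, we obtain $4\alpha/5\le|B||C|\le6\alpha/5$. In particular, $|B_{k+1}|\le2|B_k|$.

Let $Z$ be the majority set of $B$. Each element of $Z\triangle C$ lies in $C\triangle S(\tau)$ for at least half of $B$. Hence $|B||Z\triangle C|\le10\delta\alpha$ and $J(Z,C)\le15\delta$. It follows that

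$$\int_{B_{k+1}}|Z_k\triangle S(\tau)|\,d\tau\le20\delta\alpha+5\delta\alpha<\alpha.$$

So Track holds $Z_k$ throughout $B_{k+1}$. Its final move costs at most $30\delta\alpha$, for a total of at most $55\delta\alpha$. □

**THEOREM 4.** *There is an absolute constant $\rho_1$ with the following property. In the online graph model with $\beta_1=\beta_2>0$ and any $\alpha>0$, the deterministic polynomial-time Algorithm PC pays at most $\rho_1$ times the cost of any coloring with the same $\chi_0$.*

PROOF. Let $\chi^*$ be such a coloring, with communities $C_t(u)$. Summing Lemma 3 over $u$ and applying Lemma 1 gives

$$\alpha D+\sum_{t,u}|A_t(u)\triangle S_t(u)|=O(c(\chi^*)).$$

By the triangle inequality, $\sum_{t,u}|A_t(u)\triangle C_t(u)|=O(c(\chi^*))$. Proposition 2 now bounds both the switching cost of PC and $\sum_{t,u}|X_t(u)\triangle C_t(u)|$ by $O(c(\chi^*))$. One more use of the triangle inequality bounds $\sum_{t,u}|X_t(u)\triangle S_t(u)|$. □

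### 3.3 Approximation via Moving Sites

We now allow both models and all costs. When absences are cheap, members of one community need not have similar neighborhoods. We therefore round a linear program that gives a distance function for each time.

Two difficulties arise. First, the usual rounding builds communities around central individuals, so that moving one center can recolor a large community at almost no fractional cost. We use auxiliary centers, called *sites*, whose distance to an individual changes only when that individual moves. Second, community sizes span many scales, and a loss at each scale would make the ratio depend on $n$. The linear program therefore also chooses a scale for each vertex.

#### 3.3.1 Linear Program

The *levels* are $0,1,\dots,\lceil\log_2n\rceil$. The variables are:

- a pseudometric $d_t$ on $V_t$ with values in $[0,1]$;
- a probability vector $w_t(p)=(w_t(p,j))_j$ on the levels, for each $p\in V_t$;
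- a movement $x_t(u)\ge0$, for each $u\in\mathcal I$ and $t\ge2$.

Let $\|\cdot\|$ be half the $\ell_1$ norm. We require $d_t(g,h)=1$ for distinct groups in $H_t$. For all individuals $u,v$, vertices $p,q$ and levels $j$, we also require

$$|d_t(u,v)-d_{t-1}(u,v)|\le x_t(u)+x_t(v),\tag{1}$$

$$\|w_t(p)-w_t(q)\|\le d_t(p,q),\qquad\|w_t(u)-w_{t-1}(u)\|\le x_t(u),\tag{2}$$

$$\sum_{v\in\mathcal I}\Big(\sum_{i\le j}w_t(p,i)-d_t(p,v)\Big)_+\le2^{j+1},\tag{3}$$

$$\sum_{i\ge1}2^iw_t(p,i)\le\sum_{v\in\mathcal I}(1-d_t(p,v)).\tag{4}$$

Constraints (3) and (4) express that a vertex of level $j$ has a community of size about $2^j$. The fractional absences and visits of a host are

$$a_t(o)=\sum_{v\in\mathcal I\setminus S_t(o)}(1-d_t(o,v)),\qquad b_t(o)=\sum_{v\in S_t(o)}d_t(o,v).$$

We minimize

$$\alpha\sum_{t,u}x_t(u)+\sigma\sum_{t,o}\big(\beta_1a_t(o)+\beta_2b_t(o)\big).$$

With auxiliary variables for the positive parts and absolute values, this is a linear program of polynomial size. Let $\mathrm{LP}$ be its optimal value.

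#### 3.3.2 Algorithm Description

Let $\Theta=36\min\{n,\max\{1,\lceil\beta_2/\beta_1\rceil\}\}$, with $\Theta=36n$ if $\beta_1=0$. Put

$$r=1/30,\qquad\eta_j=2^j/\Theta,\qquad L=\mathrm{har}(24\Theta).$$

**Levels.** From $w_t(p)$, delete mass $1/3$ starting at the lowest level and mass $1/3$ starting at the highest. Multiply the remainder by 3 to obtain a probability vector $\bar w_t(p)$. Following Kleinberg and Tardos [17], draw one sequence of independent pairs $(j,\theta)$, with $j$ a uniform level and $\theta$ uniform in $[0,1]$. The level $\ell_t(p)$ is the $j$ of the first pair with $\theta<\bar w_t(p,j)$. The same sequence serves all vertices and times.

**Sites.** A site at time $t$ has an identity, a fixed level, and a function $f:V_t\to[0,\infty)$ with

$$|f(p)-f(q)|\le d_t(p,q)\le f(p)+f(q).\tag{5}$$

Such a function, known as a Katětov function, gives the distances to one additional point.

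Let $t'=t\pm1$, and let $x$ be the movement between $t$ and $t'$. To *carry* the site to $t'$, replace $f$ by

$$f'(p)=\min_{v\in\mathcal I}\big(f(v)+x(v)+d_{t'}(v,p)\big),\qquad p\in V_{t'}.$$

The first inequality in (5) is clear for $f'$. The second follows from the triangle inequality, because (1) and (5) give $d_{t'}(v,v')\le f(v)+x(v)+f(v')+x(v')$. Moreover,

$$|f'(u)-f(u)|\le x(u)\qquad(u\in\mathcal I).\tag{6}$$

Indeed, $v=u$ gives $f'(u)\le f(u)+x(u)$, and every term of the minimum is at least $f(v)+d_t(v,u)-x(u)\ge f(u)-x(u)$.

**Stability.** A *state* is a time $t$ with a finite collection of sites, whose functions may coincide. The *profile* of $p\in V_t$ is the list of values $f(p)$ over the sites of level $\ell_t(p)$. Let $N(p,z)$ be the number of its entries that are at most $z$. Define

$$\psi(p)=\frac1r\int_0^{2r}\mathrm{har}(N(p,z))\,dz,\qquad\Psi=\sum_{u\in\mathcal I}\psi(u),\qquad\Phi=\Psi-2\sum_{\text{sites }s}\eta_{\mathrm{level}(s)}.$$

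The harmonic numbers play the same role as in Rosenthal's potential [20].

The *value* of a site is the decrease in $\Psi$ that its deletion would cause. For a site of level $j$, this is

$$\sum_{u\in\mathcal I:\,\ell_t(u)=j}\ \frac1r\int_0^{2r}\frac{\mathbf 1[f(u)\le z]}{N(u,z)}\,dz,\tag{7}$$

where $0/0=0$. Each individual contributes at most 2 to the values of all sites together.

The *candidate* at $p\in V_t$ is a new site of level $\ell_t(p)$ with $f=d_t(p,\cdot)$. Its value is the increase in $\Psi$ that its addition would cause. To *stabilize* a state, apply the following *updates*, in a fixed deterministic order, until neither is possible:

- delete a site of some level $j$ whose value is less than $\eta_j$;
- add a candidate of some level $j$ whose value is at least $3\eta_j$.

The resulting state is *stable*.

**Algorithm 3** SiteCommunities (SC)

1. Solve the linear program and draw the levels.
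2. Start at time 1 with no sites, and stabilize.
3. Make a *round trip* through the times $2,\dots,T,T-1,\dots,1$. At each step, carry all sites and then stabilize.
4. Repeat line 3 until the net increase of $\Phi$ over a trip is at most $1/(2\Theta)$. Keep the stable states at times $1,\dots,T$ on the outward half of that trip.
5. Draw $R$ uniformly from $[r,2r]$, and draw a uniformly random order of all sites ever created.
6. In the kept state at time $t$, each $p\in V_t$ *chooses* the first site of level $\ell_t(p)$ with $f(p)\le R$, and uses its identity as a color. If there is no such site, $p$ chooses "none" and uses its permanent private color.

The random radius and order are those of Calinescu, Karloff and Rabani [6]. Sharing random choices across time was used for facility location in [2]. Note that the states depend on the levels, but not on $R$ or the order.

#### 3.3.3 Performance Analysis

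Four lemmas lead to an upper bound on the cost in terms of $\mathrm{LP}$. We then bound the optimum from below.

**LEMMA 5.** *The levels have the following properties.*

*(a) $\Pr[\ell_t(p)\ne\ell_t(q)]\le6d_t(p,q)$ and $\Pr[\ell_t(u)\ne\ell_{t-1}(u)]\le6x_t(u)$.*

*(b) At most $12\cdot2^{\ell_t(p)}$ individuals are within distance $1/6$ of $p$.*

*(c) If $\ell_t(p)\ge1$, then $2^{\ell_t(p)}\le3\sum_{v\in\mathcal I}(1-d_t(p,v))$.*

PROOF. Deleting mass $1/3$ from the bottom is the map

$$F(w)_j=\min\Big\{w_j,\Big(\sum_{i\le j}w_i-\tfrac13\Big)_+\Big\}.$$

On nonnegative vectors of mass at least $1/3$, it is coordinatewise monotone and lowers the mass by exactly $1/3$. As in [12], let $y$ be the coordinatewise maximum of $w$ and $w'$. Then

$$\|F(w)-F(w')\|\le\|F(y)-F(w)\|+\|F(y)-F(w')\|=\|y-w\|+\|y-w'\|=\|w-w'\|.$$

The same holds for deletion from the top, so $\|\bar w-\bar w'\|\le3\|w-w'\|$. For two probability vectors at distance $\delta$, the first pair accepted by either is accepted by both with probability $(1-\delta)/(1+\delta)\ge1-2\delta$. Together with (2), this proves (a).

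If $j=\ell_t(p)$, then $\bar w_t(p,j)>0$. Hence $w_t(p)$ has mass at least $1/3$ on the levels $i\le j$, and also on the levels $i\ge j$. The first fact and (3) give (b). The second fact and (4) give (c). □

Call an individual $v$ *close* to $p$ at time $t$ if $\ell_t(v)=\ell_t(p)$ and $d_t(p,v)\le r/4$.

**LEMMA 6.** *In a stable state, every vertex $p$ has $N(p,3r)\le24\Theta$. If $p$ has level $j$ and $N(p,r)=0$, then fewer than $6\eta_j$ individuals are close to $p$.*

PROOF. Let $p$ have level $j$, and consider the sites counted by $N(p,3r)$. By (5) and (7), an individual contributing to any of their values is within distance $5r=1/6$ of $p$. By Lemma 5(b), their values sum to at most $24\cdot2^j$. Each value is at least $2^j/\Theta$, which proves the first claim.

Suppose $N(p,r)=0$ and $v$ is close to $p$. Then $N(v,z)=0$ for $z\le3r/4$, while the candidate at $p$ is within $r/4$ of $v$. Adding it would raise $\psi(v)$ by at least $1/2$. Its value is less than $3\eta_j$, so the second claim follows. □

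The next lemma uses the growth-rate argument of Fakcharoenphol, Rao and Talwar [15].

**LEMMA 7.** *Take the profile of a vertex $p$ in a stable state, and change each entry by at most $\delta$, independently of $R$ and the order. Then $\psi(p)$ falls by at most $30L\delta$, and the choice of $p$ changes with probability at most $60L\delta$.*

PROOF. Put $h(z)=\mathrm{har}(N(p,z))$ for the original profile. This function vanishes for $z<0$, and $h(z)\le L$ for $z\le3r$ by Lemma 6. The new value of $\psi(p)$ is at least

$$\frac1r\int_0^{2r}h(z-\delta)\,dz\ge\psi(p)-\frac{L\delta}r.$$

The probability bound is trivial if $\delta\ge r$. Otherwise fix $R$, and let $N^\pm=N(p,R\pm\delta)$. Under both profiles, the available sites include the $N^-$ nearest original ones and are among the $N^+$ nearest. The choices agree if $N^+=0$, or if the first of the $N^+$ sites is among the $N^-$. Thus they differ with probability at most $h(R+\delta)-h(R-\delta)$, since this is at least $(N^+-N^-)/N^+$. Averaging over $R$ gives at most

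$$\frac1r\int_{2r-\delta}^{2r+\delta}h(z)\,dz\le60L\delta.\qquad\square$$

The key step is to charge all updates to movement. Define

$$M=\sum_{t\ge2}\sum_{u\in\mathcal I}\big(30x_t(u)+2\cdot\mathbf 1[\ell_t(u)\ne\ell_{t-1}(u)]\big).$$

By Lemma 5(a), $\mathbb E M\le42\sum_{t,u}x_t(u)$.

**LEMMA 8.** *For every outcome of the levels, lines 2–4 of SC take polynomial time. The values of the sites added or deleted in the last trip, each taken at its update, sum to at most $12LM$.*

PROOF. An addition of value $\Delta$ raises $\Phi$ by $\Delta-2\eta_j\ge\Delta/3\ge\eta_j$. A deletion of value $\Delta$ raises it by $2\eta_j-\Delta>\eta_j>\Delta$. Every update therefore raises $\Phi$ by at least

$$\max\{\Delta/3,\ 1/\Theta\}.\tag{8}$$

In a stable state, the numbers $\eta_j$ of the sites sum to at most their total value, which is at most $2n$. Also $\psi(u)\le2L$ by Lemma 6. Hence $-4n\le\Phi\le2nL$ in stable states, and the lower bound still holds after a carry.

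In any state with $k$ sites,

$$\Phi\le2n\,\mathrm{har}(k)-2k/\Theta\le4n\sqrt k-2k/\Theta\le2n^2\Theta.$$

So each stabilization makes $O(n^2\Theta^2)$ updates. Each trip but the last raises $\Phi$ by more than $1/(2\Theta)$, so there are $O(nL\Theta)$ trips. These bounds are polynomial because $\Theta\le36n$. All site distances are sums of polynomially many coordinates of the fractional solution, and all integrands are step functions. The computations can thus be done exactly in polynomial time.

Now consider a carry from a stable state. If $u$ keeps its level, $\psi(u)$ falls by at most $30Lx(u)$, by (6) and Lemma 7. Otherwise it falls by at most $2L$. The carries of one trip therefore lower $\Phi$ by at most $2LM$ in total.

Let $\Gamma$ be the increase of $\Phi$ due to updates in the last trip. The stopping rule gives $\Gamma\le2LM+1/(2\Theta)$. By (8), either $\Gamma=0$ or $\Gamma\ge1/\Theta$. In both cases $\Gamma\le4LM$. By (8) again, the values sum to at most $3\Gamma$. □

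**PROPOSITION 9.** *Algorithm SC produces a valid coloring $\chi$ with $\mathbb E\,c(\chi)\le588L\cdot\mathrm{LP}$.*

PROOF. *Validity and absences.* Two distinct vertices of $V_t$ with the same color chose the same site. By (5), their distance is at most $4r<1/2$. So the coloring is valid, and

$$|C_t(o)\setminus S_t(o)|\le2a_t(o).\tag{9}$$

*Switches.* Fix the levels, and apply the rule of line 6 to every intermediate state of the outward half of the last trip. An individual who switches must change its choice during a carry or an update.

During a carry, this has probability at most $60Lx_t(u)$ if the level of $u$ is unchanged, by (6) and Lemma 7. Otherwise the probability is at most 1. Carries therefore contribute at most $2LM$.

During an update, $u$ changes its choice only if it chooses the affected site in the state where that site is present. For $u$ of the site's level, this has probability

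$$\frac1r\int_r^{2r}\frac{\mathbf 1[f(u)\le z]}{N(u,z)}\,dz.$$

By (7), these probabilities sum to at most the value of the site. By Lemma 8, updates contribute at most $12LM$. Taking the expectation over the levels gives

$$\mathbb E\,\mathrm{sw}(\chi)\le14L\,\mathbb EM\le588L\sum_{t,u}x_t(u).\tag{10}$$

*Visits.* Fix a time and a host $o$, and abbreviate its quantities to $S,a,b$. Let $Y$ be the number of guests that are not close to $o$. Since $r/4=1/120$, Lemma 5(a) gives $\mathbb EY\le126b$. By (5) and Lemma 7, the expected number of close guests whose choice differs from that of $o$ is at most $60Lb$.

Any remaining visitor is a close guest who, like $o$, chose "none". This requires $N(o,r)=0$. Let $U$ be the number of close guests if $N(o,r)=0$, and let $U=0$ otherwise. We claim that

$$\beta_2U\le\beta_1a+\beta_2Y.\tag{11}$$

Assume $U\ge1$, and let $j$ be the level of $o$. Lemma 6 gives $U<6\cdot2^j/\Theta$. This forces $j\ge1$. Since $2^j<2n$, it also excludes $\Theta=36n$, so $\Theta\ge36\max\{1,\beta_2/\beta_1\}$. By Lemma 5(c) and $|S|=Y+U$,

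$$U\le\frac{18(a+|S|)}\Theta\le\frac{18(a+Y)}\Theta+\frac U2.$$

Thus $U\le36(a+Y)/\Theta$, which implies (11).

Together with (9), the expected absence and visit cost of $o$ is at most $3\beta_1a+(60L+252)\beta_2b$. Summing over hosts with weight $\sigma$ and adding $\alpha$ times (10) proves the proposition. □

It remains to check that the level constraints cost only a constant factor.

**LEMMA 10.** *Every valid coloring $\chi$ has $c(\chi)\ge\mathrm{LP}/12$.*

PROOF. Let $d_t(p,q)$ be 0 for equal colors and 1 otherwise, and let $x_t(u)=4J(C_{t-1}(u),C_t(u))$. For individuals, $d_t(u,v)=J(C_t(u),C_t(v))$. So (1) follows from the triangle inequality for $J$.

For $2^j\le s\le2^{j+1}$, let $\omega(s)$ put mass $2-s/2^j$ on level $j$ and the remaining mass on level $j+1$. Then $\sum_i2^i\omega(s)_i=s$. Put $\omega(0)=\omega(1)$, and set $w_t(p)=\omega(|C_t(p)|)$.

Constraint (4) and the first part of (2) are immediate. In (3), only members of $C_t(p)$ contribute, each at most 1. They contribute only if $|C_t(p)|<2^{j+1}$, so (3) holds.

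For the second part of (2), let $1\le s\le s'$ be the sizes of the two communities of $u$. On $[2^j,2^{j+1}]$, the vector $\omega$ moves at speed $2^{-j}$. Therefore

$$\|\omega(s)-\omega(s')\|\le\min\Big\{1,\frac{2(s'-s)}s\Big\}\le4\Big(1-\frac s{s'}\Big)\le x_t(u).$$

This solution is feasible, and $a_t(o)$ and $b_t(o)$ count the absences and visits of $\chi$ exactly. By Lemma 1, $\sum_{t,u}x_t(u)\le12\,\mathrm{sw}(\chi)$. □

We can now combine the two bounds.

**THEOREM 11.** *Let $\kappa=\min\{\alpha,\beta_2\}/\beta_1$ in the group model and $\kappa=\beta_2/\beta_1$ in the graph model. For all costs $\alpha,\beta_1,\beta_2\ge0$, given as part of the input, a randomized algorithm finds in expected polynomial time a valid coloring whose expected cost is*

$$O\big(\log(2+\min\{\kappa,n\})\big)$$

*times the optimum.*

PROOF. Each vertex accepts a random pair $(j,\theta)$ with probability $1/(\lceil\log_2n\rceil+1)$. So the levels are drawn in expected polynomial time, and Lemma 8 bounds the time spent on sites. Proposition 9 and Lemma 10 give the ratio $O(L)=O(\log\Theta)$. This proves the theorem for graphs, and for groups when $\beta_2\le2\alpha$.

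For groups with $\beta_2>2\alpha$, run SC with the visit cost lowered to $2\alpha$. This does not raise the optimum, and it makes the visit-to-absence ratio $2\kappa$. Afterwards, recolor each visitor, at the time of the visit only, with the color of its group. Each recoloring removes one visit and adds at most two switches. It creates no absence, because no other group at that time has that color. The final cost under the original prices is therefore at most the cost of the output of SC under the lowered prices. □

## 4. PRACTICAL ISSUES

We consider two questions about the costs: whether the dependence on $\kappa$ can be reduced, and whether a value of $\alpha$ must be chosen at all.

### 4.1 Dependence on the Costs

In Multicut, we are given a multigraph and pairs of distinct vertices. We must delete as few edges as possible to separate every pair.

**PROPOSITION 12.** *Fix any positive rational value of $\alpha/\beta_2$. A Multicut instance of size $N$ reduces in polynomial time to a group instance with this value and with $\kappa=N^{O(1)}$, so that a $\rho$-approximate coloring yields a $2\rho$-approximate multicut.*

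PROOF. Let the graph have $m$ edges. We may assume that it has no isolated vertices and that its optimum $k$ is at least 1. For each pair $(y,z)$, add vertices $y',z'$, and join $y'$ to $y$ and $z'$ to $z$ by bundles of $m+1$ parallel edges.

The individuals are the edges of the enlarged graph, and each vertex becomes the group of its incident edges. Each original vertex gets its own time step, and each pair $y',z'$ shares one further time step. Scale the costs so that $\min\{\alpha,\beta_2\}=1$, and put $\beta_1=1/(nT)$.

Color the groups by the components left by an optimal multicut. An uncut edge keeps the color of its two groups, and a cut edge pays for one switch or one visit, whichever is cheaper. All absences together cost at most 1. Thus the optimal coloring costs at most $k+1\le2k$.

Conversely, in any valid coloring, an individual whose two groups have different colors pays at least 1. If there are more than $m$ such individuals, return all original edges. Otherwise no bundle has differently colored ends, so these individuals form a multicut of the original graph. In both cases the multicut is no larger than the cost of the coloring. □

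Hence the ratio $o(\log\kappa)$, in time polynomial in the input size and $\kappa$, would give the ratio $o(\log N)$ for Multicut. Under the Unique Games Conjecture, a single constant ratio for all input costs is NP-hard to achieve [8]. The reduction says nothing about algorithms whose running time is polynomial only for fixed costs.

### 4.2 Working Without a Switching Cost

One may prefer to require a good clustering of each snapshot and, subject to that, to switch as little as possible. Take $\rho_1$ in Theorem 4 to be an integer.

**COROLLARY 13.** *Let $\chi_0$ be given. Suppose graphs $G_t$ and integers $Q_t$ arrive online, and each $G_t$ has a coloring with at most $Q_t$ disagreements. A deterministic polynomial-time algorithm keeps at most $2\rho_1Q_t$ disagreements at every time $t$. It makes at most $2\rho_1$ times as many switches as any sequence that starts at $\chi_0$ and meets all the bounds $Q_t$.*

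PROOF. Run PC with $\alpha=n$ and $\beta_1=\beta_2=1$. At time $t$, feed it copies of $G_t$ as long as its current coloring has more than $2\rho_1Q_t$ disagreements with $G_t$.

Consider the first $k$ copies fed, all by time $t$, and let $Q$ be the sum of their bounds. Let $E^-$ and $E^+$ be the total disagreements with these copies just before and just after PC responds to each. Let $s$ be the number of switches of PC, and $s^*\le nt$ that of the comparison sequence up to time $t$.

One switch changes the number of disagreements by less than $n$, so $E^-\le E^++ns$. By Theorem 4,

$$2\rho_1Q+k+ns\le E^-+ns\le2(E^++ns)\le2\rho_1(Q+ns^*).$$

Thus $s\le2\rho_1s^*$. Also $k\le2\rho_1n^2t$, which bounds the running time. □

For any $\lambda\ge1$, we may take $Q_t$ to be $\lambda$ times the cost of the deterministic 4-approximation of [7], rounded down. Every output is then $O(\lambda)$-approximate. The number of switches is within an absolute constant factor of that of every sequence of $\lambda$-approximate clusterings starting at $\chi_0$.

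## 5. CONCLUSIONS

Dynamic communities can be identified within a factor $O(\log(2+\beta_2/\beta_1))$ of the least social cost, from groups or from arbitrary graphs, whatever the price of a switch. For graphs with equal absence and visit costs, a constant factor is attainable online and deterministically.

Our constants are large, and we have not tested the algorithms on data. For moderate cost ratios, the guarantee of [21] remains numerically better. We leave open whether the logarithmic bound can be attained online, and whether it extends to switching costs that differ arbitrarily between individuals.
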